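\documentclass[11pt]{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{From Linear Regression to a Short Proof of the\\ Generalization Bound for State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A State Space Model (SSM) makes predictions by integrating an input sequence against a trainable kernel.
Liu and Li (2024) bounded its generalization gap by $(\psi+1)^2\cdot\mathcal{O}(\log^{3/2}(Tn/\delta)/\sqrt n)$, where $\psi$ measures the kernel against the mean and variance of the data.
We give a one-page proof of their theorem from first principles.
We write the prediction error as a linear combination of features that do not depend on the model, expand its square, and apply Markov's inequality and a union bound.
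No Rademacher complexity, contraction principle or truncation is needed.
Under the same assumption, the argument improves the logarithmic factor to $\log((T+3)/\delta)$, gives an explicit constant, and applies to all parameters at once.
\end{abstract}

\section{Introduction}

State space models (SSMs) are the linear building blocks of sequence architectures such as S4 \citep{gu2022}.
At a terminal time $T$, an SSM outputs $\int_0^T\rho_\theta(T-t)x(t)\,dt$, where $x$ is the input and the kernel $\rho_\theta$ describes what the model remembers.
A basic question is how well its squared loss on $n$ training sequences estimates its loss on a new sequence.

\citet[Theorem 1]{liu2024} answered this question for inputs that, after normalization, are H\"older continuous and sub-Gaussian.
Their bound depends on the model only through a measure $\psi$ that weights the kernel by the statistics of the data, and they used this measure to design an initialization and a regularizer.
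Their proof estimates the Rademacher complexity of the loss class and relies on several results from empirical process theory.

In this paper, we show that those results can be avoided.
The loss is quadratic in the kernel, so the training sample affects the generalization gap only through empirical averages of products, and these averages do not involve $\theta$.
Once they are close to their expectations, the bound follows for every model from the triangle inequality.
The paper makes two contributions:
\begin{itemize}
\item We give a self-contained proof of the theorem of Liu and Li. It consists of one Chernoff estimate, one telescoping sum and one union bound.
\item The same proof yields a stronger statement. The logarithm has exponent $1$ and no longer contains $n$, and the parameter space need not be fixed before seeing the data.
\end{itemize}

\section{Related Works}

Three lines of work are relevant: generalization of SSMs, $\ell_1$-constrained regression, and concentration for random functions.

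\textbf{Generalization of SSMs.}
The setting, the measure $\psi$, and the idea of pairing the weighted kernel with the normalized input are due to \citet{liu2024}.
Theirs is the only earlier proof of the theorem that we know of, and we compare with it in Section~\ref{sec:main}.
Other results concern different settings.
\citet{racz2024} prove length-independent bounds for stable deep SSMs with bounded inputs in discrete time, and \citet{petreczky2026} prove PAC-Bayesian bounds for data generated by linear time-invariant systems.

\textbf{$\ell_1$-constrained regression.}
Bounding the gap in squared loss by a squared $\ell_1$ norm times the largest error in the empirical second moments is a known device.
We take it from the analysis of the Lasso by \citet{greenshtein2004}; a short account is given by \citet[Section 6]{chatterjee2013}.
These are the closest works in method, and our proof adapts their finite-dimensional argument to continuous time.
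\citet{koltchinskii2014} study a continuous Lasso with the different aim of proving sparsity oracle inequalities.

\textbf{Concentration for random functions.}
Writing a path as a sum of dyadic increments is the classical chaining idea of Kolmogorov.
Our Lemma~\ref{lem} is a weak form of Bernstein's inequality for products of sub-Gaussian variables, with the usual exponential moment proof.
See \citet[Chapters 2 and 8]{vershynin2018} for both techniques.
It is also known that empirical covariance kernels of H\"older processes converge uniformly at rate $n^{-1/2}$; see, e.g., \citet{berger2024}.
We prove everything that we use.

\section{Preliminaries}

We fix the notation in Section~\ref{sec:ssm} and recall the finite-dimensional argument in Section~\ref{sec:motivation}.

\subsection{Introduction to SSMs}\label{sec:ssm}

We work in the setting of \citet{liu2024}.
For $\theta=(C,A,B)\in\mathbb{R}^{1\times m}\times\mathbb{R}^{m\times m}\times\mathbb{R}^{m\times1}$, the SSM evolves by $h'(t)=Ah(t)+Bx(t)$ from $h(0)=0$.
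Its output at time $T>0$ is
\[
Ch(T)=\int_0^T\rho_\theta(T-t)x(t)\,dt,\qquad \rho_\theta(s):=Ce^{As}B .
\]
The input $x\in C_0(\mathbb{R}_{\ge0},\mathbb{R})$ is random, with mean $\mu(t)$ and covariance $K(s,t)$.
The label $y$ is a functional of $x$ with $|y|\le1$.
Given independent copies $(x_i,y_i)_{i=1}^n$ of $(x,y)$, the empirical and population risks are
\[
R_n(\theta):=\frac1n\sum_{i=1}^n\left|\int_0^T\rho_\theta(T-t)x_i(t)\,dt-y_i\right|^2,\qquad
R_x(\theta):=\E\left|\int_0^T\rho_\theta(T-t)x(t)\,dt-y\right|^2 .
\]
For an integrable function $W$ of the input, we denote its sampling error by
\[
\Delta[W]:=\frac1n\sum_{i=1}^nW(x_i)-\E W .
\]
We call a random variable $U$, centered or not, \emph{$\kappa^2$-sub-Gaussian} if $P(|U|\ge u)\le2e^{-u^2/(2\kappa^2)}$ for all $u>0$.
This holds whenever $|U|\le\kappa$, because $2e^{-1/2}>1$.

\subsection{Motivation: regression with finitely many features}\label{sec:motivation}

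Let $\mathcal{F}$ and $\mathcal{G}$ be finite families of square-integrable features.
If $f=\sum_{U\in\mathcal{F}}\alpha_UU$ and $g=\sum_{V\in\mathcal{G}}\beta_VV$, then by linearity of $\Delta$,
\begin{equation}\label{eq:bilinear}
|\Delta[fg]|=\Big|\sum_{U,V}\alpha_U\beta_V\,\Delta[UV]\Big|
\le\|\alpha\|_1\|\beta\|_1\max_{U\in\mathcal{F},\,V\in\mathcal{G}}|\Delta[UV]| .
\end{equation}
For linear regression with covariates $z$ and weights $w$, count the label as a feature and take $f=g=w^\top z-y$.
The generalization gap is then at most $(\|w\|_1+1)^2$ times a random quantity that does not depend on $w$.
This is the argument of \citet{greenshtein2004}.
For an SSM, $\psi$ takes the place of $\|w\|_1$, and it remains to choose the features.

\section{Main results}\label{sec:main}

Let $\tilde x(t):=(x(t)-\mu(t))/\sqrt{K(t,t)}$ be the normalized input.
Our hypothesis is Assumption 1 of \citet{liu2024}.

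\begin{assumption}\label{ass}
There are constants $L,H,\sigma>0$ such that
(1) almost surely, $|\tilde x(s)-\tilde x(t)|\le L|s-t|^H$ for all $s,t\in[0,T]$;
(2) $\tilde x(t)$ is $\sigma^2$-sub-Gaussian for each $t\in[0,T]$.
\end{assumption}

Their generalization measure for a parameter space $\Theta$ is
\[
\psi(\Theta):=\sup_{\theta\in\Theta}\int_0^T|\rho_\theta(T-t)|\sqrt{K(t,t)}\,dt
+\sup_{\theta\in\Theta}\left|\int_0^T\rho_\theta(T-t)\mu(t)\,dt\right| .
\]
We write $\psi(\theta):=\psi(\{\theta\})$, so that $\psi(\theta)\le\psi(\Theta)$ for $\theta\in\Theta$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds, and let $c:=16\max\{1,\sigma,L\}^2(2+1/H)(1-2^{-H})^{-2}$.
For any $T>0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|R_x(\theta)-R_n(\theta)|\le c\,(\psi(\theta)+1)^2\,\frac{\log((T+3)/\delta)}{\sqrt n}
\qquad\text{for all }\theta .
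\end{equation}
In particular, once $Tn\ge\max\{1,2\delta\}$, on the same event every parameter space $\Theta$ satisfies
\begin{equation}\label{eq:LL}
\sup_{\theta\in\Theta}|R_x(\theta)-R_n(\theta)|\le4c\,(\psi(\Theta)+1)^2\,\frac{\log^{3/2}(Tn/\delta)}{\sqrt n}.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof.
Inequality \eqref{eq:LL} is Theorem 1 of \citet{liu2024}, with a constant that depends only on $\sigma,L,H$, as in their statement.
The condition on $Tn$ spells out the range of their $\mathcal{O}$ notation.
Without such a condition, \eqref{eq:LL} fails for every choice of constant (Appendix~\ref{app:discussion}), whereas \eqref{eq:main} has no restriction.

\textbf{Proof sketch.}
The features are $1$, $y$, the values of $\tilde x$ at integer times, and the rescaled increments of $\tilde x$ over dyadic intervals.
All of them are sub-Gaussian, so a union bound controls the sampling errors of their pairwise products.
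The features at scale $2^{-k}$ cost an extra $\mathcal{O}(k/\sqrt n)$ in this bound, but their total weight in the prediction error is at most $2^{-kH}(\psi(\theta)+1)$.
Summing \eqref{eq:bilinear} over pairs of scales gives \eqref{eq:main}.

\textbf{Discussions of Assumption~\ref{ass}.}
The proof also works for continuous paths whose rescaled increments are sub-Gaussian rather than bounded.
This covers, for example, the Ornstein--Uhlenbeck process.
The details are in Appendix~\ref{app:discussion}.

\textbf{Comparison to the previous proof.}
The argument of \citet[Appendix E]{liu2024} has five ingredients:
the Rademacher generalization theorem, which itself rests on symmetrization and McDiarmid's inequality;
Talagrand's contraction lemma;
Massart's lemma;
a maximal inequality for $\sup_t|\tilde x(t)|$, proved with one net;
and a bound on a Rademacher process, proved with a second net tuned to $n$.
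Our proof replaces these by Lemma~\ref{lem}, a telescoping sum and inequality \eqref{eq:bilinear}.
It also handles unbounded inputs directly.
The Rademacher theorem quoted there assumes a loss that is bounded on the whole input space, while the bound supplied holds on the training sample, so that route needs a further step such as truncation.
Here no uniform bound on the loss is required.

\section{Discussions}

The generalization bound for SSMs is a continuous-time version of an elementary estimate for $\ell_1$-constrained regression.
This explains the factor $(\psi+1)^2$: it is the square of an $\ell_1$ norm, to which the label contributes the $1$.
Since \eqref{eq:main} holds for all $\theta$ on one event, it can be evaluated at the trained parameter, where $\psi(\theta)^2$ is exactly the regularizer proposed by \citet{liu2024}.
The simplification depends on the squared loss and on the linearity of the model in its input.
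Like the original theorem, it does not address deep nonlinear SSMs.

\begin{thebibliography}{9}

\bibitem[Berger and Holzmann(2024)]{berger2024}
M.~Berger and H.~Holzmann.
Optimal rates for estimating the covariance kernel from synchronously sampled functional data.
arXiv:2407.13641, 2024.

\bibitem[Chatterjee(2013)]{chatterjee2013}
S.~Chatterjee.
Assumptionless consistency of the Lasso.
arXiv:1303.5817, 2013.

\bibitem[Greenshtein and Ritov(2004)]{greenshtein2004}
E.~Greenshtein and Y.~Ritov.
Persistence in high-dimensional linear predictor selection and the virtue of overparametrization.
\emph{Bernoulli}, 10(6):971--988, 2004.

\bibitem[Gu et~al.(2022)]{gu2022}
A.~Gu, K.~Goel, and C.~R\'e.
Efficiently modeling long sequences with structured state spaces.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Koltchinskii and Minsker(2013)]{koltchinskii2014}
V.~Koltchinskii and S.~Minsker.
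$L_1$-penalization in functional linear regression with subgaussian design.
arXiv:1307.8137, 2013.

\bibitem[Liu and Li(2024)]{liu2024}
F.~Liu and Q.~Li.
From generalization analysis to optimization designs for state space models.
In \emph{International Conference on Machine Learning}, PMLR 235:31383--31405, 2024.
Numbering refers to arXiv:2405.02670.

\bibitem[Petreczky et~al.(2026)]{petreczky2026}
M.~Petreczky, M.~Al~Ahdab, and J.~Leth.
PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise.
arXiv:2609.08740, 2026.

\bibitem[R\'acz et~al.(2024)]{racz2024}
D.~R\'acz, M.~Petreczky, and B.~Dar\'oczy.
Length independent generalization bounds for deep SSM architectures via Rademacher contraction and stability constraints.
arXiv:2405.20278, 2024.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
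Cambridge University Press, 2018.

\end{thebibliography}

\newpage
\appendix

\section{Proof for Theorem \ref{thm}}\label{app:proof}

We begin with the sampling error of a single product. Its two factors may be dependent.

\begin{lemma}\label{lem}
If $U$ and $V$ are $\kappa^2$-sub-Gaussian and $\eta\in(0,1)$, then with probability at least $1-\eta$,
\[
|\Delta[UV]|\le4\kappa^2\,\frac{3+\log(2/\eta)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
The tail bound gives $\E e^{U^2/(4\kappa^2)}\le1+\int_1^\infty2v^{-2}\,dv=3$, and likewise for $V$.
Put $W:=UV/(4\kappa^2)$.
Since $|UV|\le(U^2+V^2)/2$, convexity gives $\E e^{|W|}\le3$.
For $|\lambda|\le1$, the exponential series shows that $e^{\lambda W}\le1+\lambda W+\lambda^2e^{|W|}$, so $\E e^{\lambda W}\le e^{\lambda\E W+3\lambda^2}$.
Taking $\lambda=\pm1/\sqrt n$ and multiplying over the $n$ independent samples, we get $\E e^{\pm\sqrt n\,\Delta[W]}\le e^3$.
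Now apply Markov's inequality for each sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\kappa:=\max\{1,\sigma,L\}$ and $r:=2^{-H}$.

\textbf{Choosing the features.}
For $t\in[0,T]$ and $k\ge0$, let $t_k:=2^{-k}\lfloor2^kt\rfloor$, and define
\[
U_0(t):=\tilde x(t_0),\qquad U_k(t):=r^{-k}\big(\tilde x(t_k)-\tilde x(t_{k-1})\big)\quad(k\ge1).
\]
Let $\mathcal{F}_k:=\{U_k(t):t\in[0,T]\}$, and add the two variables $1$ and $y$ to $\mathcal{F}_0$.
Since $U_k(t)$ depends on $t$ only through $t_k$, we have $|\mathcal{F}_k|\le2^k(T+3)$.
For $k\ge1$ we have $t_k-t_{k-1}\in\{0,2^{-k}\}$, so $|U_k(t)|\le L$ by Assumption~\ref{ass}(1).
Together with Assumption~\ref{ass}(2) and $|y|\le1$, this shows that every feature is $\kappa^2$-sub-Gaussian.

\textbf{The union bound.}
For all $k,l\ge0$, apply Lemma~\ref{lem} to each pair in $\mathcal{F}_k\times\mathcal{F}_l$ with $\eta=\delta\,4^{-k-l-1}(T+3)^{-2}$.
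The failure probabilities add up to at most $\frac\delta4\sum_{k,l\ge0}2^{-k-l}=\delta$.
Writing $\Lambda:=3+\log(8(T+3)^2/\delta)$, we therefore have, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\max_{U\in\mathcal{F}_k,\,V\in\mathcal{F}_l}|\Delta[UV]|\le\frac{4\kappa^2}{\sqrt n}\big(\Lambda+(k+l)\log4\big)
\qquad\text{for all }k,l\ge0 .
\end{equation}
Fix a sample that satisfies \eqref{eq:event} and whose paths obey the almost sure bound in Assumption~\ref{ass}(1).

\textbf{Expanding the square.}
Take any $\theta$ with $\psi(\theta)<\infty$, as otherwise there is nothing to prove.
Put $a(t):=\rho_\theta(T-t)\sqrt{K(t,t)}$ and $b:=\int_0^T\rho_\theta(T-t)\mu(t)\,dt$, so that $\psi(\theta)=\int_0^T|a(t)|\,dt+|b|$.
The prediction error is $g:=\int_0^Ta(t)\tilde x(t)\,dt+b-y$, and $R_n(\theta)-R_x(\theta)=\Delta[g^2]$.
Define
\[
g_0:=\int_0^Ta(t)U_0(t)\,dt+b-y,\qquad g_k:=\int_0^Ta(t)U_k(t)\,dt\quad(k\ge1).
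\]
Since $U_k$ is a step function of $t$, each $g_k$ is a linear combination of $\mathcal{F}_k$ whose coefficients have $\ell_1$ norm at most $\psi(\theta)+1$.
By telescoping,
\[
G_N:=\sum_{k=0}^Nr^kg_k=\int_0^Ta(t)\tilde x(t_N)\,dt+b-y,
\]
so $|g-G_N|\le\psi(\theta)Lr^N$.
Thus $G_N\to g$ both on the sample and in $L^2$, and $\Delta[G_N^2]\to\Delta[g^2]$.
Applying \eqref{eq:bilinear} and \eqref{eq:event} to each product $g_kg_l$ gives
\begin{align*}
|\Delta[g^2]|\le\sum_{k,l\ge0}r^{k+l}|\Delta[g_kg_l]|
&\le\frac{4\kappa^2(\psi(\theta)+1)^2}{\sqrt n}\sum_{k,l\ge0}r^{k+l}\big(\Lambda+(k+l)\log4\big)\\
&=\frac{4\kappa^2(\psi(\theta)+1)^2}{(1-r)^2\sqrt n}\left(\Lambda+\frac{2\log4}{2^H-1}\right).
\end{align*}
Since $2^H-1\ge H\log2$ and $\log((T+3)/\delta)>1$, the last factor is at most $(8+4/H)\log((T+3)/\delta)$.
This proves \eqref{eq:main}.

Finally, if $Tn\ge1$ and $q:=Tn/\delta\ge2$, then $(T+3)/\delta\le4q\le q^3$.
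Hence $\log((T+3)/\delta)\le3\log q\le4\log^{3/2}q$, and \eqref{eq:LL} follows from $\psi(\theta)\le\psi(\Theta)$.
\end{proof}

\section{Detailed discussions of the hypotheses}\label{app:discussion}

Neither of the following remarks is used in the proof of Theorem~\ref{thm}.

\textbf{The range of $Tn$ in \eqref{eq:LL}.}
Let $x(t)=\xi\sim\mathcal{N}(0,1)$ on $[0,T]$ and $y=0$, so that Assumption~\ref{ass} holds with $\sigma=L=H=1$.
Take $n=1$ and the single scalar model $A=-1$, $B=1$, $C=(1-e^{-T})^{-1}$.
For every $T$, we have $\psi=1$ and the gap is distributed as $|\xi^2-1|$.
A bound of the form \eqref{eq:LL} would say that, for some fixed $M$,
\[
P\big(|\xi^2-1|\le M\log^{3/2}(T/\delta)\big)\ge1-\delta .
\]
This fails for $T=2\delta\to0$, because $\xi$ is unbounded.
It also fails for $T=1$ and $\delta\to1$, because the left side is then $\mathcal{O}((1-\delta)^{3/2})$.
Thus neither $Tn\ge1$ nor $Tn\ge2\delta$ can simply be omitted.

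\textbf{Relaxations of Assumption~\ref{ass}.}
Theorem~\ref{thm} holds with the same constant if part (1) is weakened as follows: $\tilde x$ is almost surely continuous, and $(\tilde x(s)-\tilde x(t))/|s-t|^H$ is $L^2$-sub-Gaussian for all $s\ne t$.
Indeed, part (1) was used only twice.
First, for $k\ge1$, $U_k(t)$ is either zero or such a quotient, so it is still $\kappa^2$-sub-Gaussian.
Second, $G_N\to g$ on every continuous path by dominated convergence.
The convergence also holds in mean square: the quotients have second moment at most $4L^2$, so Minkowski's inequality gives $(\E|g-G_N|^2)^{1/2}\le2\psi(\theta)Lr^N$.

This version covers two Gaussian examples listed by \citet[Appendix C]{liu2024}, whose increments are unbounded and which therefore have no deterministic H\"older constant.
For the Ornstein--Uhlenbeck correlation $e^{-|s-t|}$, take $H=1/2$ and $L=\sqrt2$.
For the correlation $e^{-((s-t)/\beta)^2}$ with $\beta\neq0$, take $H=1$ and $L=\sqrt2/|\beta|$.
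In both cases $\sigma=1$.

\end{document}
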